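\documentclass[secnumarabic,onecolumn,aps,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathsf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Synchronization and its failure in Gaussian balanced networks\\ with unequal input variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Excitatory-inhibitory structure can synchronize a random network whose synaptic weights sum to zero on every row, and this effect has been proposed to hold for any balanced, suitably scaled disorder. We show that it depends on a further condition. We consider $n$ neurons with $\tanh$ response, supercritical Gaussian disorder, fixed structure strength and independent Gaussian initial data. The weights received by excitatory and inhibitory cells have variances in the ratio $(1+\Delta):(1-\Delta)$. For fixed $\Delta$, with high probability and up to times of the order of a small power of $n$, we prove a dichotomy. If $\Delta>0$, the standard deviation of the activity stays, after a transient, above a constant that does not depend on the structure strength. If $\Delta<0$ and the initial mean is nonzero, all neurons approach a common constant and the standard deviation is an explicit multiple of $n^{-1/4}$. The two behaviors occur for matrices with identical eigenvalues. On bounded time intervals, the two regimes set in exactly when $|\Delta|\gg n^{-1/2}$.
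\end{abstract}

\maketitle

\section{Introduction}

When the mean couplings of a large system are strong and cancel one another, the collective state is selected by whatever the cancellation leaves behind. Such a system can be sensitive to details that play no role in ordinary mean-field models.

Neuronal networks in which excitation and inhibition compensate are the standard example~\cite{vvs}. Garc\'ia del Molino, Pakdaman, Touboul and Wainrib~\cite{gptw} studied the rate model of~\cite{scs},
\begin{equation}\label{eq:net}
\dot x_i=-x_i+\sum_{j=1}^n J_{ij}S(x_j),\qquad J_{ij}=\mu m_j+\sigma\xi_{ij},
\end{equation}
where $\m$ is a unit vector with zero sum and the random matrix $\xi$ is \emph{balanced}: $\sum_j\xi_{ij}=0$. The variance of $\xi_{ij}$ is $\chi_j^2/n$, so it may depend on the presynaptic cell. They found that increasing $\mu$ synchronizes the neurons. By linearizing around the mean activity they obtained a reduced model, which is stationary or periodic according to whether the rightmost eigenvalue of $\xi$, the stability exponent, is real or complex. They argued that this picture needs nothing from $\xi$ and $\m$ except balance and the right scaling.

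The spectrum of $J$ had been described in~\cite{ra,tao}. Landau and Sompolinsky~\cite{ls} and Hayakawa and Fukai~\cite{hf} later developed mean-field descriptions of the coherent activity, for disorder with the same law on every row. The self-tuning of the mean activity to a marginally stable level is analyzed in~\cite{ls}. Variances that depend on the cell type have been treated by mean-field theory when the mean weights vanish~\cite{ass}, when they are of order $1/n$~\cite{mcam}, and when balance equations fix the population rates~\cite{ks}. Zero row sums without structure are studied in~\cite{tgk}. We know of no work that tests the universality proposed in~\cite{gptw} against the postsynaptic variance.

In this article we replace $\chi_j$ by $\chi_i$, which preserves both the balance and the scaling. To see why this matters, write $x_i=z+y_i$. The common input is
\[
\mu\sum_jm_jS(z+y_j)=\mu S'(z)\sum_jm_jy_j+\frac\mu2S''(z)\sum_jm_jy_j^2+\cdots .
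\]
The reduced model of~\cite{gptw} keeps the first term. If excitatory and inhibitory cells fluctuate by different amounts, the second sum no longer cancels and gains a factor $\sqrt n$. With one sign it pins the mean activity at zero, like the strong negative feedback of~\cite{vvs,engelken}, and synchronization fails. With the other sign it synchronizes the network with an error that vanishes as $n\to\infty$. We prove both statements for the full nonlinear system with Gaussian weights, over times polynomial in $n$. On bounded time intervals we also find how large the difference of variances has to be.

\section{MAIN RESULTS}

Let $S=\tanh$ and let $n$ be even. Put $s_i=1$ for the $n/2$ excitatory cells, $s_i=-1$ for the others, and $\m=\bs/\sqrt n$. Let $G$ have independent $\mathcal N(0,1/n)$ entries, let $P=I-\one\one^t/n$, and set
\begin{equation}\label{eq:xi}
\xi=\chi GP,\qquad \chi=\mathrm{diag}(\chi_i),\qquad \chi_i^2=1+\Delta s_i,\qquad |\Delta|<1 .
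\end{equation}
Every row of $\xi$ sums to zero, and $\Delta=0$ is the homogeneous Gaussian case of~\cite{gptw}. The initial condition does not distinguish the cell types:
\[
x_i(0)=z_0+b_0\zeta_i ,
\]
where the $\zeta_i$ are independent standard Gaussian variables, independent of $G$. The parameters $\mu>0$, $\sigma>1$, $b_0>0$ and $z_0$ do not depend on $n$.

We use the normalized product $\langle\bv,\bw\rangle=\frac1n\sum_iv_iw_i$ and its norm $\|\cdot\|$. The mean activity is $\bar x=\langle\one,\x\rangle$. As in~\cite{gptw}, synchronization is measured by the standard deviation $d=\|P\x\|$. ``With high probability'' means with probability tending to one as $n\to\infty$.

\begin{theorem}[No synchronization]\label{th:no}
There are $d_*>0$, depending only on $\sigma$, and $t_*$, depending only on $\sigma$ and $b_0$, with the following property. For every fixed $\Delta>0$ and every $\mu>0$, with high probability,
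\[
d(t)\ge d_*\quad\text{and}\quad|\bar x(t)|\le n^{-1/50}\qquad\text{for all }t_*\le t\le n^{1/1000}.
\]
\end{theorem}

\begin{theorem}[Complete synchronization]\label{th:yes}
Fix $\Delta<0$ and $z_0\ne0$. Define $z^*>0$ by $\sigma S'(z^*)=1$, and put $Q^*=\sigma z^*/S(z^*)$. For every $\mu>0$, in probability and uniformly in $\log n\le t\le n^{1/1000}$,
\[
\max_i\big|x_i(t)-\sgn(z_0)z^*\big|\to0,\qquad \sqrt n\,d(t)^2\to\frac{Q^*}{\mu|\Delta|}.
\]
\end{theorem}

The reduced model of~\cite{gptw} predicts a standard deviation proportional to $1/\mu$. Theorem~\ref{th:no} gives a lower bound that does not decrease with $\mu$ at all. Theorem~\ref{th:yes} gives the exact order $\mu^{-1/2}n^{-1/4}$, however weak the structure is.

The two theorems apply to one and the same $\xi$ and $\x(0)$. Indeed, replacing $\m$ by $-\m$ amounts to changing the sign of $\Delta$ and relabeling the cells. Both matrices $\sigma\xi\pm\mu\one\m^t$ annihilate $\one$ and agree with $\sigma\xi$ modulo $\one$, so they have the same eigenvalues~\cite{ra}. Their reduced models in~\cite{gptw} coincide up to $z\mapsto-z$. Yet one network synchronizes completely and the other does not synchronize.

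The last result locates the onset of the two regimes.

\begin{theorem}[Critical window]\label{th:win}
Let $z_0>0$ and let $\Delta=\Delta_n\in(-1,1)$.
\begin{itemize}
\item[(a)] $\bar x(t)\to0$ in probability for every fixed $t>0$ if and only if $\sqrt n\Delta_n\to+\infty$. In that case $d(t)\ge d_*$ with high probability, for every fixed $t\ge t_*$.
\item[(b)] $\bar x(t)\to+\infty$ in probability for every fixed $t>0$ if and only if $\sqrt n\Delta_n\to-\infty$. In that case $d(t)\to b_0e^{-t}$ in probability.
\end{itemize}
\end{theorem}

For fixed $\Delta<0$, the divergence in (b) is an initial overshoot, which is over by time $\log n$.

\section{FLUCTUATIONS AROUND THE MEAN}\label{sec:fluct}

Define $z$ and $\bv$ by $z(0)=z_0$, $\bv(0)=0$ and
\begin{equation}\label{eq:zv}
\dot z=-z+\mu\sqrt n\,\langle\bs,S(\x)\rangle,\qquad \dot\bv=-\bv+\sigma PS(\x).
\end{equation}
Then, exactly,
\[
\x=z\one+\y,\qquad \y=b\bz+\chi G\bv,\qquad b=b_0e^{-t}.
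\]
We shall use the quantities
\[
r=\|\bv\|^2,\quad q=b^2+r,\quad \kappa=\mu|\Delta|\sqrt n,\quad Q=\kappa r,\quad \tau(t)=\int_0^tS'(z(u))\,du,\quad f=SS'.
\]
Note that $\|\bv\|\le\sigma\min(t,1)$ and $|z|\le|z_0|+\mu\sqrt n$.

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. In this section they do not depend on $\Delta$. We always work on the event that $G$ has operator norm at most $3$, $\max_i|\zeta_i|\le2\sqrt{\log n}$ and $\|e^{(1+4b_0)|\bz|}\|\le C$. This event has high probability.

If $\bv$ were deterministic, the $y_i$ would be independent centered Gaussian variables with variances $b^2+\chi_i^2r$. We write $\EG$ for expectations computed under this rule. The aim of this section is to show that they describe the true trajectory.

\subsection{Gaussian estimates on adaptive subspaces}

A \emph{procedure} of length $N$ selects vectors $\bw_1,\dots,\bw_N$ in turn, where $\bw_k$ is a Borel function of $\bz,G\bw_1,\dots,G\bw_{k-1}$. Its \emph{subspace} $\mathcal V$ is their span. An \emph{$N$-family} is a deterministic collection of at most $e^N$ procedures of length at most $N$.

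We use the conditioning argument of Bolthausen~\cite{bolt,bm}. Let $N\le n$ and orthonormalize the $\bw_k$ in order. Whenever a vector lies in the span already constructed, choose a new direction by a fixed rule. Given the past, the image under $G$ of each new unit vector is a standard Gaussian vector. Hence
\begin{equation}\label{eq:rep}
G\bw=\Gamma\,\iota(\bw)\qquad(\bw\in\mathcal V),
\end{equation}
where $\iota:\mathcal V\to\R^N$ is a random linear isometry and $\Gamma$ is an $n\times N$ standard Gaussian matrix independent of $\bz$. We shall bound errors uniformly over such spans, an idea used in~\cite{lw} to follow message passing algorithms for many iterations.

\begin{lemma}\label{lem:gauss}
Consider an $N$-family and let $\sqrt{N/n}\,\log n\le\epsilon\le1$. With high probability the following holds for all its subspaces $\mathcal V$, all $\bw,\bw'\in\mathcal V$ of norm at most $2\sigma$, all $b,b'\in[0,b_0]$ and all $|u|\le n$. With $\y=b\bz+\chi G\bw$, $\y'=b'\bz+\chi G\bw'$ and $q=b^2+\|\bw\|^2$,
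\begin{gather}
\big|\|P\y\|^2-q\big|\le C\epsilon q,\qquad|\langle\one,\y\rangle|\le C\epsilon\sqrt q,\qquad\max_i|y_i|\le C\epsilon\sqrt{nq},\label{G1}\\
\|S(u+\y)-S(u)\one-S'(u)\y\|\le C\big(S'(u)q+\epsilon\big),\label{G2}\\
\langle\bz,PS(u+\y)\rangle\ge c\,b\,S'(u)-C\epsilon,\label{G3}\\
\big|\langle PS(\y),PS(\y')\rangle-\EG\langle S(\y),S(\y')\rangle\big|\le C\epsilon,\label{G4}\\
\big|\langle\bs,S(u+\y)\rangle-\EG\langle\bs,S(u+\y)\rangle\big|\le CS'(u)\Big(\epsilon\|\bw\|+\frac{b\log n}{\sqrt n}\Big)+C\epsilon^2.\label{G5}
\end{gather}
The bounds \eqref{G1} hold for all $b\in\R$ and $\bw\in\mathcal V$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep} we may replace $G\bw,G\bw'$ by $\Gamma\mathbf a,\Gamma\mathbf a'$ with $\mathbf a,\mathbf a'\in\R^N$. First fix all the parameters, so that the coordinates are independent. We have $|S''|\le2S'$ and $e^{-2|y|}S'(u)\le S'(u+y)\le e^{2|y|}S'(u)$.

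Each of \eqref{G1}--\eqref{G4} then fails with probability at most $Cne^{-n\epsilon^2}$. For \eqref{G1}, \eqref{G3} and \eqref{G4} this follows from Gaussian tails and Bernstein's inequality, using $\EG[\zeta_iS(u+y_i)]=b\,\EG S'(u+y_i)$ and $\EG S(y_i)=0$. The left side of \eqref{G2} is $1$-Lipschitz in $\y$ and has mean at most $CS'(u)q$, so Gaussian concentration applies.

For \eqref{G5} we use Bernstein's inequality in the following form~\cite{versh}. An average of $n$ independent variables, bounded by $2$ and with variances at most $\beta^2$, is within $C(\epsilon\beta+\epsilon^2)$ of its mean except with probability $2e^{-n\epsilon^2}$. Apply it to $s_i[S(u+y_i)-S(u+b\zeta_i)]$ with $\beta=CS'(u)\|\bw\|$. Apply it also to $s_i[S(u+b\zeta_i)-S(u)]$, with $\beta=CS'(u)b$ and with $n^{-1/2}\log n$ in place of $\epsilon$.

Now take a union bound over the procedures and over a net of mesh $n^{-5}$ in the parameters. There are $e^{CN\log n}$ cases, while $n\epsilon^2\ge N\log^2n$. The last application of Bernstein's inequality involves only $(u,b)$, hence polynomially many cases. Except with probability $e^{N-4n}$, all the matrices $\Gamma$ have Euclidean operator norm at most $5\sqrt n$. Passing to the nearest point of the net then changes every term by $O(n^{-4})$. For \eqref{G1}, which is homogeneous, we take the net in $\{q=1\}$.
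\end{proof}

\subsection{The trajectory lies near such a subspace}

The equation for $z$ can have a Lipschitz constant of order $\sqrt n$, so a direct discretization would be too expensive. We avoid this by letting the family contain one procedure for each possible history of $z$. Put
\[
\ell(t)=\|\bv(t)\|+e^{-t}S'(z(t))\le1+\sigma .
\]

\begin{lemma}\label{lem:traj}
Let $1\le T\le n^{1/1000}$ and $\rho\in\{1,n^{-1/100}\}$. There is an $N$-family with $N\le C\rho\sqrt n\,T^2\log n$ and the following property. If $T'\le T$ and
\begin{equation}\label{eq:slow}
\ell(t)\le(1+\sigma)\rho\qquad\text{for }\rho<t<T',
\end{equation}
then the whole path $\bv([0,T'])$ is within distance $n^{-5}$ of one subspace of the family.
\end{lemma}

For $\rho=1$, condition \eqref{eq:slow} always holds.

\begin{proof}
Let $t_0=0$ and $t_{k+1}=t_k+h_k$ with $h_k=c/(\rho_k\sqrt n)$, where $\rho_k=1$ if $t_k\le\rho$ and $\rho_k=\rho$ otherwise. It takes $M\le C\rho\sqrt n\,T$ steps to reach $T$.

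In \eqref{eq:zv} we may replace $S(\x)$ by $H=S(\x)-S(z)\one$, viewed as a function of $(t,z,\bv)$. For $t_k<T'$ consider the complex domain
\[
|t-t_k|\le1/\log n,\qquad|z-z(t_k)|\le1/4,\qquad\sqrt n\,\|\bv-\bv(t_k)\|\le1/10 .
\]
There $z$, $z+b\zeta_i$ and $x_i$ lie in the strip $|\Im u|\le1$, in which $|S'(u)|+|S''(u)|\le Ce^{-2|\Re u|}$. Comparing $\x$ with $z\one+b\bz$, and the latter with $z\one$, we get
\[
\|H\|+\|\partial_zH\|\le C\big(\ell(t_k)+n^{-1/2}\big)\le C\rho_k,\qquad\|\partial_\bv H\|\le C .
\]
The same comparison on the real trajectory gives $|\dot z+z|\le C\sqrt n\,\ell$, hence $|z(t_k)|\le C\rho_k\sqrt n$.

In the coordinates $(z,\sqrt n\,\bv)$ the vector field is therefore bounded by $C\rho_k\sqrt n$ on the domain. Take the constant in $h_k$ small. By Cauchy's existence theorem, a solution that starts at time $t_k$ within $n^{-5}$ of the true one is holomorphic for $|t-t_k|\le2h_k$ and stays in the domain. Its Taylor polynomial of degree $p$ approximates it within $2^{-p}$ on $[t_k,t_{k+1}]$.

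To each sequence $(\tilde z_k)_{k<M}$ of multiples of $2^{-p}$ in $[-n,n]$ we attach a procedure. It starts from $\tilde\bv_0=0$. At step $k$ it computes the Taylor polynomial of the solution issued from $(\tilde z_k,\tilde\bv_k)$ at time $t_k$, and takes its $\bv$-component at $t_{k+1}$ as $\tilde\bv_{k+1}$. The selected vectors are the $p+1$ coefficients of this component. Each of them is determined by $\bz$, the earlier vectors and their images under $G$. We obtain an $N$-family with $N\le CMp$.

Consider the procedure in which $\tilde z_k$ is the rounded value of $z(t_k)$, and let $e_k=\|\bv(t_k)-\tilde\bv_k\|$. During step $k$ let $(\delta z,\delta\bv)$ be the difference between the true and the restarted solutions, and put $D=\|\delta\bv\|+\rho_k|\delta z|$. The bounds on the derivatives of $H$ give $\dot D\le CD/h_k$ and $\|\delta\dot\bv\|\le CD$. Thus $D\le C(e_k+2^{-p})$ during the step, and
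\[
e_{k+1}\le(1+Ch_k)e_k+C2^{-p}.
\]
By induction the error up to time $T'$ is at most $CMe^{CT}2^{-p}$. This is below $n^{-5}$ when $p$ is a large enough multiple of $T\log n$.
\end{proof}

We enlarge each procedure by appending $P\chi G\bw$ for every vector $\bw$ that it selects, and the vectors $(P\chi G)^kP\bz$ for $0\le k\le\log n$. This changes $N$ by a bounded factor. Lemma~\ref{lem:gauss} applies with
\begin{equation}\label{eq:eps}
\epsilon=n^{-1/4}\eta,\qquad\eta=\rho^{1/2}\,T\log^2n .
\end{equation}
From now on we work on its event. As long as \eqref{eq:slow} holds, \eqref{G1}--\eqref{G5} are valid along the trajectory, with an additional error $O(n^{-4})$ in \eqref{G1}.

Two consequences will be used repeatedly. Integrating \eqref{G3} in the equation for $\langle\bz,\bv\rangle$, and using the bound $\|PS(\x)\|\le C(S'(z)+\epsilon)$ given by \eqref{G2}, we find
\begin{equation}\label{eq:rtau}
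c\,e^{-t}\tau-C\epsilon\le\sqrt r\le C(\tau+\epsilon).
\end{equation}

\subsection{The feedback on the mean}

Let $g$ be a standard Gaussian variable and $f_p(u)=\E f(u+\sqrt p\,g)$. Since $S''=-2f$, we have $\partial_p\E S(u+\sqrt p\,g)=-f_p(u)$. A direct computation gives $f''=(12S^2-8)f$. Hence $f''+8f$ and $4f-f''$ are odd and nonnegative on $\R_+$, a property that Gaussian smoothing preserves. For $u>0$ it follows that $-4f_p\le\partial_pf_p\le2f_p$, so $e^{-4p}\le f_p/f\le e^{2p}$.

The two populations have variances $q\pm\Delta r\le2q$. Therefore
\begin{equation}\label{eq:feed}
\EG\langle\bs,S(u+\y)\rangle=-\frac12\int_{q-\Delta r}^{q+\Delta r}f_p(u)\,dp=-\vartheta\,\Delta\,r\,f(u),\qquad e^{-8q}\le\vartheta\le e^{4q}.
\end{equation}

\subsection{Fluctuations persist when the mean is small}

\begin{lemma}\label{lem:persist}
Take $\rho=1$. There are $r_*=r_*(\sigma)>0$, $t_*=t_*(\sigma,b_0)$ and $\delta_*>0$ such that the following holds. If $T'\le T$, $0<\delta\le\min(\delta_*,T^{-2})$ and
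\[
T\int_0^{T'}|z|\,dt+T^2\epsilon\le\delta^2,
\]
then $r\ge r_*$ on $[t_*,T']$.
\end{lemma}

\begin{proof}
We have $S(u)=\int\omega^{-1}\sin(\omega u)\,\nu(d\omega)$, where $\nu$ is the probability measure with density $\omega/(2\sinh(\pi\omega/2))$. For a centered Gaussian pair $(Y,Y')$ with variances $p,p'$ and covariance $\varrho$, this gives
\[
\E S(Y)S(Y')=\iint e^{-(p\omega^2+p'\omega'^2)/2}\,\frac{\sinh(\varrho\omega\omega')}{\omega\omega'}\,\nu(d\omega)\nu(d\omega')\ge\alpha(p)\alpha(p')\varrho-C\varrho_-^3 .
\]
Here $\alpha(p)=\E S'(\sqrt p\,g)\ge1-p$ and $\varrho_-=\max(-\varrho,0)$. For $\varrho<0$ we used $|\sinh a-a|\le|a|^3e^{|a|}$ and $2|\varrho\omega\omega'|\le p\omega^2+p'\omega'^2$.

Put $R(t,t')=\langle\bv(t),\bv(t')\rangle+\frac12b(t)b(t')$. Under $\EG$, the covariance of $y_i(t)$ and $y_i(t')$ is at least $\chi_i^2R(t,t')$. The variances $p_\pm(t)$ of the two populations are at most $2R(t,t)$. Define
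\[
k(t,t')=\frac12\sum_\pm(1\pm\Delta)\,\alpha(p_\pm(t))\,\alpha(p_\pm(t')).
\]
By \eqref{G4} we can write $\langle PS(\x(t)),PS(\x(t'))\rangle=kR+F-E$, with
\[
F\ge0,\qquad0\le E\le C\big(\epsilon+|z(t)|+|z(t')|+R_-^3\big).
\]
Equation \eqref{eq:zv} becomes
\begin{equation}\label{eq:volt}
e^{t+t'}R(t,t')=\frac{b_0^2}2+\sigma^2\int_0^t\!\!\int_0^{t'}e^{u+u'}(kR+F-E)(u,u')\,du'du .
\end{equation}
Regard $k$ and $F$ as given, and let $R^+\ge0$ solve this linear equation with $E$ removed. Iteration gives
\begin{equation}\label{eq:duh}
0\le(R^+-R)(t,t')=\sigma^2\int_0^t\!\!\int_0^{t'}K(t,t';u,u')E(u,u')\,du'du,
\end{equation}
where
\[
K(t,t';u,u')=e^{-(t-u)-(t'-u')}\sum_{j\ge0}\sigma^{2j}\int_{\substack{u<t_1<\dots<t_j<t\\u'<t_1'<\dots<t_j'<t'}}\ \prod_{l=1}^jk(t_l,t_l')\,dt_l\,dt_l'.
\]
Write $K_0(t,u)=K(t,t;u,u)$. We claim that
\begin{equation}\label{eq:K}
K(t,t';u,u')^2\le K_0(t,u)K_0(t',u'),\qquad K_0(t,u)\,R^+(u,u)\le R^+(t,t).
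\end{equation}
The kernel $k$ is a scalar product of two vectors of $\R^2$. So $K$ is a scalar product of two sequences of iterated tensor integrals, as for the signature kernel~\cite{sig}, and the first bound is the Cauchy--Schwarz inequality. For the second, note that the integrand in the equation for $R^+$ is nonnegative. Keep only the rectangles $[0,u]^2$ and $[u,t]\times[u,t']$, and iterate.

Choose $\theta>0$ with $\sigma'=\sigma(1-2\theta)>1$. Suppose that the diagonal of $R^+$ is at most $\theta$ on $[u,t]$. Then so is that of $R$, hence $\sigma^2k\ge\sigma'^2$ on $[u,t]^2$ and
\[
K_0(t,u)\ge\beta(t-u),\qquad\beta(h)=e^{-2h}I_0(2\sigma'h),
\]
where $I_0$ is the modified Bessel function. The function $\beta$ tends to infinity and has a minimum $\beta_*\in(0,1]$. Apply the second bound in \eqref{eq:K}, with $u$ the last time in $[0,t]$ at which $R^+(u,u)\ge\theta$, or $u=0$ if there is none. We get $R^+(t,t)\ge\beta_*\min(\theta,b_0^2/2)$ for all $t$. We also get $R^+(t,t)\ge\beta_*\theta$ for $t\ge t_*$, provided $t_*$ is large.

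As long as $R^+-R\le\delta$ on the square $[0,t]^2$, we have $R^+\le C$ and $R_-\le\delta$ there. Then $K\le C$ by \eqref{eq:K}, and \eqref{eq:duh} gives
\[
R^+-R\le C(\delta^2+T^2\delta^3)\le\delta/2
\]
if $\delta_*$ is small. By continuity this holds on $[0,T']^2$. Hence $r\ge\beta_*\theta-\delta-b^2/2$ on $[t_*,T']$. Increasing $t_*$ and decreasing $\delta_*$, we obtain the lemma with $r_*=\beta_*\theta/2$.
\end{proof}

\section{REDUCED MODEL}

In this section $\Delta\ne0$ is fixed, constants may depend on it, and $T=n^{1/1000}$. All arguments are deterministic on the event of Sec.~\ref{sec:fluct}. By \eqref{G5} and \eqref{eq:feed}, as long as \eqref{eq:slow} holds,
\begin{equation}\label{eq:z}
\dot z=-z-\sgn(\Delta)\,\vartheta\,Q\,f(z)+O\Big(S'(z)\big(\eta\sqrt Q+e^{-t}\log n\big)+\eta^2\Big).
\end{equation}

The beginning of the evolution is the same for both signs. Put $T_0=n^{-1/5}$ and $T_1=\frac1{50}\log n$. On $[0,T_0]$ we have $Q\le Cn^{1/10}$, so $|\dot z+z|\le Cn^{1/10}$ and $z=z_0+o(1)$. Thus $\tau(T_0)\ge cn^{-1/5}$. Since $\epsilon=o(n^{-0.22})$, \eqref{eq:rtau} gives
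\begin{equation}\label{eq:Qbig}
Q\ge cn^{0.06}
\end{equation}
on $[T_0,T_1]$, as long as \eqref{eq:slow} holds. We now distinguish situation (i), $\Delta>0$, from situation (ii), $\Delta<0$.

\subsection{Situation (i): proof of Theorem~\ref{th:no}}

Take $\rho=1$, so that $\eta=n^{0.001}\log^2n$. Let $T'\in[T_1,T]$ be the largest time such that \eqref{eq:Qbig} holds on $[T_0,T']$. On this interval the error term in \eqref{eq:z} is at most $Qn^{-0.028}$. Therefore
\[
\frac d{dt}|z|\le-cn^{0.06}|z|\qquad\text{whenever }n^{-0.025}\le|z|\le|z_0|+1 .
\]
It follows that $|z|\le|z_0|+1$ on $[0,T']$ and $|z|\le n^{-0.025}$ on $[n^{-0.05},T']$.

Lemma~\ref{lem:persist} now applies with $\delta=n^{-0.01}$, and gives $r\ge r_*$ on $[t_*,T']$. In particular \eqref{eq:Qbig} is strict at $T'$, so $T'=T$. By \eqref{G1}, $d^2\ge r_*/2$ and $|\bar x-z|\le C\epsilon$ on $[t_*,T]$. This proves the theorem with $d_*=\sqrt{r_*/2}$.\qed

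\subsection{Situation (ii): proof of Theorem~\ref{th:yes}}

We shall show that the mean and the rescaled variance eventually follow the planar system
\begin{equation}\label{eq:red}
\begin{cases}
\dot z=-z+Q\,S(z)S'(z),\\
\dot Q=2\big(\sigma S'(z)-1\big)Q,
\end{cases}
\end{equation}
whose only equilibrium with $z,Q>0$ is $(z^*,Q^*)$. No eigenvalue of $\xi$ appears in it.

By symmetry assume $z_0>0$. Take $\rho=n^{-1/100}$, so that $\eta=n^{-0.004}\log^2n$. Let $T'\in[\rho,T]$ be the largest time for which
\begin{equation}\label{eq:boot}
\ell\le(1+\sigma)\rho\ \text{ on }(\rho,T'),\qquad\kappa q\ge1/\log n\ \text{ on }[0,T'].
\end{equation}
All estimates below are derived for $t\le T'$. They will show that both inequalities are strict at $T'$, so that $T'=T$. We note that $\ell\le C\sqrt q$ and $S'(z)\sqrt q\le C\ell$.

\medskip\noindent\emph{Step 1: the growth rate of the variance.}
Give $\R\times\R^n$ the norm $(b^2+\|\bw\|^2)^{1/2}$, and define the bounded operator
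\[
U(b,\bw)=\big(0,P(b\bz+\chi G\bw)\big).
\]
The vector $V=(b,\bv)$ has $\|V\|^2=q$. By \eqref{G2},
\begin{equation}\label{eq:V}
\dot V=-V+\sigma S'(z)UV+O(\psi\|V\|),\qquad\psi=S'(z)\sqrt q+\frac\epsilon{\sqrt q}\le C\ell+C\eta\sqrt{\log n}.
\end{equation}
By \eqref{eq:boot}, $\psi$ is bounded, it is $o(1)$ after time $\rho$, and $\int_0^{T'}\psi\,dt=o(1)$. With $W=V/\|V\|$ and $\gamma=\langle W,UW\rangle$ we get
\begin{equation}\label{eq:q}
\dot q=2\big(\sigma\gamma S'(z)-1+O(\psi)\big)q .
\end{equation}
In particular $|\dot q|\le Cq$. We claim that, uniformly on $[0,T']$,
\begin{equation}\label{eq:gamma}
\gamma=\Lambda(\tau)+o(1),\qquad\Lambda(\tau)=I_1(2\sigma\tau)/I_0(2\sigma\tau).
\end{equation}
The function $\Lambda$ increases from $0$ to $1$. Such Bessel functions are familiar from linear random networks; see, e.g.,~\cite{fst}.

By \eqref{G1} and polarization, $U$ preserves scalar products of bounded vectors of $\R\times\mathcal V$ up to $O(\epsilon)$. Because we enlarged the procedures, this applies to $W$ and $UW$. It also applies to the vectors $U^ke_0$ for fixed $k$, where $e_0=(1,0)$. Since $e_0$ is orthogonal to the range of $U$, the $U^ke_0$ are asymptotically orthonormal.

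Fix $\tau_1$. While $\tau\le\tau_1$, Gronwall's lemma applied to \eqref{eq:V} gives $e^tV=b_0e^{\sigma\tau U}e_0+o(1)$. Expanding the exponential proves \eqref{eq:gamma} in this range. At all times we have $\gamma\le1+C\epsilon$ and $\dot W=\sigma S'(z)(UW-\gamma W)+O(\psi)$. Since $\epsilon\le C\psi$,
\begin{align*}
\dot\gamma&=\sigma S'(z)\big(\|UW\|^2+\langle W,U^2W\rangle-2\gamma^2\big)+O(\psi)\\
&=\tfrac12\sigma S'(z)\,\big\|(U^2-2\gamma U+I)W\big\|^2+O(\psi)\ \ge\ -C\psi .
\end{align*}
Hence $\Lambda(\tau_1)-o(1)\le\gamma\le1+o(1)$ once $\tau\ge\tau_1$. As $\tau_1$ is arbitrary, \eqref{eq:gamma} follows.

\medskip\noindent\emph{Step 2: the overshoot.}
On $[T_0,T_1]$, \eqref{eq:z} and \eqref{eq:Qbig} give $\dot z\ge-z-1+cn^{0.06}e^{-2z}$ as long as $z\ge z_0/2$. So $e^{2z}$ increases at speed at least $cn^{0.06}$ whenever it is at most $n^{0.04}$. It therefore stays above that level from time $Cn^{-0.02}$ until $T_1$.

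Thus $\tau\le Cn^{-0.02}$ up to $T_1$, and $\|\bv\|\le Cn^{-0.02}$ by \eqref{eq:rtau}. On $[\rho,T_1]$ we obtain $\ell\le Cn^{-0.02}$ and $\kappa q\ge\kappa b^2\ge cn^{0.46}$. Consequently
\[
T'>T_1,\qquad z(T_1)\ge0.02\log n,\qquad q(T_1)\le Cn^{-0.04}.
\]

\medskip\noindent\emph{Step 3: return to a compact set.}
Put $\hat z=z-\frac12\log(\kappa q)$. As long as $z>0$ and $\kappa q\ge1$, we have $e^{-t}\log n\le\sqrt\kappa\,b\le\kappa q$. Then \eqref{eq:z} gives $\dot z\le-z+1+Ce^{-2z}\kappa q$, and so
\[
\frac{d\hat z}{dt}\le-\hat z+C+Ce^{-2\hat z}.
\]
Since $\hat z(0)<0$, there is a constant $Z$ such that $\hat z\le Z-1$ during this period. We take $Z$ so large that $\sigma S'(Z)\le1/4$.

Let $T_2$ be the first time after $T_1$ at which $z=Z$. Up to $T_2$ the quantity $\kappa q$ cannot reach $1$, because that would give $z=\hat z\le Z-1$. By \eqref{eq:q} we also have $\dot q\le-q$ on $[T_1,T_2]$, so $\ell\le Cn^{-0.02}$ there. Hence
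\[
T_2\le T_1+\log(\kappa q(T_1))\le\tfrac12\log n,\qquad T'>T_2 .
\]

On $[T_1,T_2]$, \eqref{eq:z} gives $\dot z\ge-z-1+cS'(z)Q$. Since $\dot z(T_2)\le0$, we get $Q(T_2)\le C$. The same inequality shows that $T_2-1>T_1$ and that $z+1\le e(Z+1)$ on $[T_2-1,T_2]$. Thus $\tau(T_2)\ge c$.

Put $B=\kappa b^2$. By \eqref{eq:rtau}, $\sqrt Q\ge c\sqrt B-C\eta$ at time $T_2$. Together with $Q+B=\kappa q\ge1$, this yields
\begin{equation}\label{eq:compact}
z(T_2)=Z,\qquad c\le Q(T_2)\le C,\qquad B(T_2)\le C .
\end{equation}

\medskip\noindent\emph{Step 4: approach to the equilibrium.}
After $T_2$, and while $\kappa q$ stays in a compact subset of $(0,\infty)$, the inequalities \eqref{eq:boot} are strict and $\vartheta=1+o(1)$. Equations \eqref{eq:z}, \eqref{eq:q} and \eqref{eq:gamma} then read
\begin{equation}\label{eq:pre}
\begin{aligned}
\dot z&=-z+Qf(z)+o(1),&\dot\tau&=S'(z),\\
\dot Q&=-2Q+2\sigma\Lambda(\tau)S'(z)(Q+B)+o(1),\qquad&\dot B&=-2B .
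\end{aligned}
\end{equation}
Since $|\dot q|\le Cq$, they hold on $[T_2,T_2+L]$ for every fixed $L$.

Take any sequence of realizations in our event, with $n\to\infty$. By \eqref{eq:compact}, along a subsequence the trajectories shifted by $T_2$ converge locally uniformly to a solution of \eqref{eq:pre} without error terms. We allow $\tau=\infty$, with $\Lambda(\infty)=1$. This limit has $z,Q>0$. It also has $\tau\to\infty$. Otherwise we would get $Q+B\to0$, then $z\to0$ and $\dot\tau\to1$, a contradiction.

We use a Lyapunov function of Volterra's predator-prey type,
\[
\mathcal L=\frac12\Big(Q-Q^*-Q^*\log\frac Q{Q^*}\Big)+\int_{z^*}^z\frac{1-\sigma S'(u)}{f(u)}\,du\ \ge0 .
\]
Along the limit solution,
\[
\dot{\mathcal L}\le-\mathcal D(z)+\sigma Q^*(1-\Lambda(\tau))+\sigma B,\qquad\mathcal D(z)=\big(1-\sigma S'(z)\big)\Big(\frac z{f(z)}-Q^*\Big).
\]
Both factors of $\mathcal D$ are strictly increasing on $(0,\infty)$ and vanish at $z^*$. So $\mathcal D\ge0$, and $\mathcal D$ is bounded away from zero outside any neighborhood of $z^*$. The last two terms in the bound on $\dot{\mathcal L}$ tend to zero. Hence there are arbitrarily late unit intervals on which $\int\mathcal D\to0$, and on them $z\to z^*$ in measure.

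On these intervals $Q$ is bounded. If it were not, it would tend to infinity uniformly on a subsequence of them, because $\log(Q+B)$ is Lipschitz. Then $z$ could only cross $[z^*/2,2z^*]$ upward, in a vanishing time, which is impossible. So $z$ and $Q$ are bounded and uniformly Lipschitz there. It follows that $z\to z^*$ uniformly, and the equation for $z$ forces $Q\to Q^*$. The limit solution thus comes arbitrarily close to $(z^*,Q^*)$ at arbitrarily late times.

\medskip\noindent\emph{Step 5: trapping.}
At $(z^*,Q^*)$ the Jacobian of \eqref{eq:red} has trace $-f\cdot(z/f)'<0$ and determinant $4\sigma f^2Q^*>0$. Hence this point is surrounded by arbitrarily small ellipses on which the field \eqref{eq:red} points strictly inward. Fix one of them. On it, \eqref{eq:pre} differs from \eqref{eq:red} by $O(1-\Lambda(\tau)+B)+o(1)$, and $1-\Lambda(\tau)+B$ decreases with time.

By Step 4 we can choose $L$ such that, for large $n$ in the subsequence, $(z,Q)$ is inside the ellipse at time $T_2+L$ and the perturbation is too small to let it leave. It then stays inside until $T'$, where \eqref{eq:boot} is strict. So $T'=T$. Moreover $T_2+L\le\log n$, and $B\to0$ after time $\log n$.

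The sequence and the ellipse were arbitrary. Therefore $(z,\kappa q)\to(z^*,Q^*)$ uniformly on $[\log n,T]$. Finally, \eqref{G1} gives $\kappa d^2\to Q^*$ and $\max_i|y_i|\le C\eta\to0$.\qed

\section{THE CRITICAL WINDOW}

To reach $|\Delta|$ of order $n^{-1/2}$ we need \eqref{G5} with an error of order exactly $n^{-1/2}$. On bounded time intervals this follows by chaining. Put
\[
X(u,b,\bw)=\sqrt n\,\big[\langle\bs,S(u+\y)\rangle-\EG\langle\bs,S(u+\y)\rangle\big],\qquad\y=b\bz+\chi G\bw .
\]
In this section $T\ge1$ and $Z$ are fixed. Constants may depend on them, but not on $\Delta_n$.

\begin{lemma}\label{lem:chain}
The variables $M_n=\sup\{|X(u,b(t),\bv(t))|:t\le T,\ |u|\le Z\}$ are bounded in probability.
\end{lemma}

\begin{proof}
Let $h=2^{-j}$ with $j\ge0$. Since $\|\dot\bv\|+\|\dot\y\|\le C$,
\begin{equation}\label{eq:euler}
\bv((k+1)h)=(1-h)\bv(kh)+h\sigma PF_k(\y(kh))+O(h^2),\qquad F_k(u)=\frac1h\int_{kh}^{(k+1)h}S(z(t)+u)\,dt .
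\end{equation}
Whatever the path $z$ is, $F_k$ belongs to the class $\mathcal F$ of smooth functions with $|F|\le1$, $|F'|\le1$ and $\int|F''|\le2$.

We first discretize $\mathcal F$. Given $F$, cut $[-1/h,1/h]$ into $Ch^{-1/2}\log(2/h)$ intervals, each of mass at most $\sqrt h$ for the measure $(|F''|+(1+|u|)^{-1})\,du$. On such an interval $I$, linear interpolation has error at most $|I|\int_I|F''|\le Ch(1+|u|)$. Record the endpoints, and the values of $F$ at them, to precision $h$. Two functions with the same record differ by at most $Ch(1+|u|)$ on $[-1/h,1/h]$. This also holds outside that interval, because they are bounded. There are at most $\exp(Ch^{-3/4})$ records, and we fix a representative in $\mathcal F$ for each.

Every sequence of representatives defines a procedure, namely the recursion \eqref{eq:euler} without its error term. This gives at most $\exp(Ch^{-7/4})$ procedures of length at most $C/h$. By the discrete Gronwall lemma, each $\bv(t)$ is within $Ch$ of a vector $\bv_j(t)$ selected by one of them. We use the levels $0\le j\le j_n$, where $j_n$ is the first index with $2^{-j}\le n^{-1/2}$.

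Concatenate two procedures of levels $j-1$ and $j$, and apply \eqref{eq:rep}. Then $X$ becomes a process indexed by $\mathbf p=(u,b,\mathbf a)$ in a bounded subset of $\R^N$, with $N\le C/h$. It is a normalized sum of independent centered terms. Since $S$ is Lipschitz, its increments have sub-Gaussian norm at most $C|\mathbf p-\mathbf p'|$. For such a process, Dudley's inequality with tails~\cite[Theorem 8.1.6]{versh}, applied to the increments, gives
\[
\sup_{|\mathbf p-\mathbf p'|\le Ch}|X(\mathbf p)-X(\mathbf p')|\le Ch\big(\sqrt{N\log(2/h)}+a\big)
\]
except with probability $2e^{-a^2}$.

Take $a=Ah^{-7/8}$ with $A\ge1$, and sum over all pairs of procedures and all levels. The total failure probability is at most $2\sum_j\exp((C-A^2)2^{7j/4})$, which is small for large $A$. Outside this event,
\[
|X(u,b,\bv_j(t))-X(u,b,\bv_{j-1}(t))|\le CA\,2^{-j/8}.
\]
The same argument with $h=1$ compares $X(u,b,\bv_0(t))$ with $X(u,0,0)=0$. Finally, $X$ is $C\sqrt n$-Lipschitz in $\bw$, so replacing $\bv_{j_n}(t)$ by $\bv(t)$ costs at most $C$. Summing gives $M_n\le CA$.
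\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:win}]
Use Sec.~\ref{sec:fluct} with $\rho=1$, so that $\epsilon=O(n^{-1/4}\log^2n)$ and $\bar x=z+o(1)$. Let $Z\ge z_0+1$. By Lemma~\ref{lem:chain} and \eqref{eq:feed}, outside an event of arbitrarily small probability,
\[
\dot z=-\sgn(\Delta_n)\,\vartheta\,Q\,f(z)+O(1)\qquad\text{whenever }|z|\le Z,\ t\le T .
\]

Suppose that $\kappa\to\infty$. Up to time $\kappa^{-2/5}$ the integral of $Q$ is $O(\kappa^{-1/5})$, so $z=z_0+o(1)$. Afterwards $\tau\ge c\kappa^{-2/5}\ge cn^{-1/5}\gg\epsilon$. By \eqref{eq:rtau}, $Q\ge c\kappa^{1/5}\to\infty$ on $[\kappa^{-2/5},T]$.

If $\Delta_n>0$, it follows that $|z|\le Z$ and $z(t)\to0$ for $t>0$. Lemma~\ref{lem:persist} then applies with a small fixed $\delta$, and gives $d\ge d_*$ on $[t_*,T]$.

If $\Delta_n<0$, then $z$ passes $Z$ at a time $o(1)$ and cannot come back before $T$. As $Z$ is arbitrary, $z(t)\to\infty$ and $\tau(T)\to0$ in probability. By \eqref{eq:rtau} we get $r\to0$, so $d(t)\to b_0e^{-t}$.

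It remains to prove necessity. Suppose that $\kappa$ is bounded along a subsequence. There, with probability at least $1/2$, $\dot z$ is bounded by a constant while $|z|\le Z$. So $|\bar x(t)-z_0|\le z_0/2$ for some fixed $t>0$, which excludes both limits. A subsequence along which $\sqrt n\Delta_n$ tends to the opposite infinity is excluded by the cases already treated.
\end{proof}

\section{DISCUSSION}

Zero row sums make the synchronized states invariant, but they do not decide whether the network approaches them. For Gaussian disorder a second quantity matters, namely the correlation between the type of a cell and the variance of its inputs:
\[
\sum_im_i\chi_i^2=\sqrt n\,\Delta .
\]
The analogous quantity vanishes when all rows of $\xi$ have the same law, which is why presynaptic heterogeneity does not reveal it. Theorem~\ref{th:win} shows that the feedback \eqref{eq:feed} takes control of the mean activity as soon as this quantity diverges. In this sense the fluctuation-driven scenario of~\cite{gptw} is confined to a window $|\Delta|=O(n^{-1/2})$ between an asynchronous regime and a synchronized one. We have not determined the dynamics inside the window.

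The results concern fixed $\mu$ and $\sigma>1$, large $n$, and the stated time ranges. The exponent $1/1000$ was not optimized. We make no claim about $t\to\infty$ at fixed $n$, about $\mu$ growing with $n$, or about non-Gaussian weights. In particular, the local pitchfork and Hopf bifurcations found in~\cite{gptw} at fixed $n$ are not affected. What the theorems show is that, at any fixed distance above the transition, neither the balance condition nor the stability exponent determines whether a large network synchronizes on these time scales.

\begin{thebibliography}{99}
\bibitem{vvs} C. van Vreeswijk and H. Sompolinsky, Science \textbf{274}, 1724 (1996).
\bibitem{gptw} L. C. Garc\'ia del Molino, K. Pakdaman, J. Touboul, and G. Wainrib, \emph{Synchronization in random balanced networks}, Phys. Rev. E \textbf{88}, 042824 (2013), arXiv:1306.2576.
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
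\bibitem{ra} K. Rajan and L. F. Abbott, Phys. Rev. Lett. \textbf{97}, 188104 (2006).
\bibitem{tao} T. Tao, Probab. Theory Relat. Fields \textbf{155}, 231 (2013).
\bibitem{ls} I. D. Landau and H. Sompolinsky, PLoS Comput. Biol. \textbf{14}, e1006309 (2018).
\bibitem{hf} T. Hayakawa and T. Fukai, Phys. Rev. Research \textbf{2}, 013253 (2020).
\bibitem{ass} J. Aljadeff, M. Stern, and T. Sharpee, Phys. Rev. Lett. \textbf{114}, 088101 (2015).
\bibitem{mcam} C. Martorell, R. Calvo, A. Annibale, and M. A. Mu\~noz, arXiv:2605.14916.
\bibitem{ks} J. Kadmon and H. Sompolinsky, Phys. Rev. X \textbf{5}, 041030 (2015).
\bibitem{tgk} S. Takasu, R. Gast, and A. Kennedy, arXiv:2608.30008.
\bibitem{engelken} R. Engelken, A. Ingrosso, R. Khajeh, S. Goedeke, and L. F. Abbott, arXiv:2201.09916.
\bibitem{bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{bm} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
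\bibitem{lw} G. Li and Y. Wei, \emph{A non-asymptotic framework for approximate message passing in spiked models}, arXiv:2208.03313.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{sig} C. Salvi, T. Cass, J. Foster, T. Lyons, and W. Yang, SIAM J. Math. Data Sci. \textbf{3}, 873 (2021).
\bibitem{fst} O. Faugeras, \'E. Soret, and E. Tanr\'e, arXiv:2006.03083.
\end{thebibliography}

\end{document}
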